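\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\emp}{\mathcal{R}_{emp}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Generalization Bounds for\\ Sparse Compositional Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse compositional metric learning (SCML) fits a nonnegative combination of $K$ rank-one metrics by minimizing a triplet hinge loss with an $\ell_1$ penalty of weight $\beta$. We determine its worst-case generalization gap up to universal constants. For data of norm at most $R$, let $\Lambda=R^2/\beta$. To certify a gap of $\epsilon$, the original bound needs a sample exponential in the dimension, and Rademacher bounds need $\Lambda^2/\epsilon^2$ points. We show that the correct order is $\Lambda\sqrt{\ln K\ln\Lambda}/\epsilon^2$ when $25\Lambda^2\le K\le e^{\Lambda}$, with no assumption on the coherence of the basis. More generally, for large basis sets we find the sharp joint dependence on $\Lambda$, $K$, the sparsity of the solution and the range of its loss. The lower bound is attained by the SCML solution itself. The analysis also gives fast rates when the empirical loss is small, allows bases built from the training data, and covers the nonconvex local variant of SCML.
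\end{abstract}

\section{Introduction}

A learned metric is useful only if the constraints it satisfies on the training sample continue to hold on new data. One way to encourage this is to restrict the form of the metric. In the SCML framework of \citet{Shi}, it is a sparse combination of $K$ rank-one basis elements. Their main theorem bounds the gap between the expected and empirical loss of the learned metric by
\begin{equation}\label{eq:old}
\frac{16\gamma RK^*}{\beta}+3U\sqrt{\frac{\mathcal N_\gamma\ln 2+\ln(1/\delta)}{0.5n}}.
\end{equation}
Here $n$ is the sample size, $K^*$ the number of selected elements, $R$ a bound on the instances, $U$ a bound on the loss, $\beta$ the regularization parameter and $\mathcal N_\gamma$ the size of a $\gamma$-cover of the data space.

When the instances range over a ball in $\mathbb R^D$, the best choice of $\gamma$ in \eqref{eq:old} gives only the rate $n^{-1/(D+2)}$. The Rademacher method of \citet{Cao} gives $\Lambda/\sqrt n$ instead, where $\Lambda=R^2/\beta$. This treats the metric as an arbitrary matrix of bounded norm, and it requires a sample quadratic in $\Lambda$. \citet{Alishahi} recently obtained nearly linear sample sizes for $\ell_1$-regularized classification. However, their theorem loses a factor $\sqrt K$ on strongly correlated basis elements, which SCML allows.

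In this paper, we prove a bound that is nearly linear in $\Lambda$ for every basis set, and we show that it is optimal, logarithms included (Table~\ref{tab}). The upper and lower bounds agree in their joint dependence on $n$, $\Lambda$, $K$, $K^*$ and $U$ whenever $K\ge\max\{K^*,U\}^2$ and $\Lambda,K$ exceed a constant. We also obtain a bound for SCML-Local, for which \citet{Shi} had none.

Section~\ref{sec:approach} recalls the formulations and outlines the argument. Section~\ref{sec:theory} states the results, Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|}
\hline Analysis, applied to SCML-Global & Sample size for a gap of $\epsilon$\\
\hline\hline Robustness \citep{Shi} & exponential in $D$\\
\hline Rademacher complexity \citep{Cao} & $O(\Lambda^2/\epsilon^2)$\\
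\hline Sampling under an $\ell_1$ penalty \citep{Alishahi} & $\tilde O(\Lambda\sqrt K/\epsilon^2)$\\
\hline Theorems~\ref{thm:upper} and~\ref{thm:lower} & $\Theta(\Lambda\sqrt{\ln K\ln\Lambda}/\epsilon^2)$\\
\hline
\end{tabular}
\caption{Worst case over fixed basis sets of size $25\Lambda^2\le K\le e^\Lambda$, for small $\epsilon$, constant confidence and a constant fraction of admissible triplets.}
\label{tab}
\end{table}

\section{Proposed Approach}\label{sec:approach}

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unmarked norms are Euclidean (Frobenius for matrices).

\subsection{Main Idea}

Instances $x\in\mathbb R^D$ satisfy $\|x\|\le R$, and the basis set $B=\{b_1,\dots,b_K\}$ consists of vectors of norm at most $1$. A weight vector $w\ge0$ defines the matrix $M_w=\sum_iw_ib_ib_i\T$ and the squared distance $d_w(x,x')=(x-x')\T M_w(x-x')$. The loss on a triplet $\zeta$ with instances $(x,x',x'')$ is
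\[
L(w,\zeta)=[1+d_w(x,x')-d_w(x,x'')]_+=[1+\ip{M_w}{X_\zeta}]_+,
\]
where $X_\zeta=(x-x')(x-x')\T-(x-x'')(x-x'')\T$.

The matrices $b_ib_i\T$ and $X_\zeta$ are bounded in the same Euclidean norm, and we use this geometry twice. Informally, $j$ bits describe a convex combination of $K$ unit vectors to accuracy $\sqrt{\ln K/j}$. Another $j$ bits, spent on the residual, reduce its inner product with most triplets by a further factor $\sqrt j$. The error in the loss therefore decays like $1/j$ rather than $1/\sqrt j$. We then round the approximate losses \emph{downwards}, so that the error on most triplets is no larger than the loss itself. As a result the average loss, which is at most $1$ at the solution, takes the place of the maximal loss, which can be of order $\Lambda$.

\subsection{Formulations}

Given a set $C$ of triplets, \emph{SCML-Global} solves
\begin{equation}\label{eq:global}
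\min_{w\ge0}\ \frac1{|C|}\sum_{\zeta\in C}L(w,\zeta)+\beta\|w\|_1 .
\end{equation}
The multi-task version, \emph{mt-SCML}, sums the average losses of $T$ tasks. Their weight vectors $w_t$ form the rows of a matrix $W$, and the penalty is $\beta\|W\|_{2,1}$, where $\|\cdot\|_{2,1}$ is the sum of the column norms.

In \emph{SCML-Local}, distances from $x$ use the weights $w_i(x)=(a_i\T\psi(x))^2$. Here $\psi(x)\in\mathbb R^{D'+1}$ is an embedding of $x$ with a constant coordinate appended. The parameter is $\tilde A=[a_1\cdots a_K]$ and the penalty is $\beta\|\tilde A\|_{2,1}$.

\subsection{Basis Sets Built from the Data}\label{sec:pool}

In practice $B$ is extracted from the training sample. To allow this, we call a \emph{pool of size $K$} a rule that assigns to each sample $S$ a set $\mathcal B(S)$ of vectors of norm at most $1$, subject to three conditions. It ignores the order of $S$, it can only grow when points are added to $S$, and it has at most $K$ elements when $S$ has $2n$ points. Our upper bounds hold simultaneously for all $B\subseteq\mathcal B(S)$, with $K$ the size of the pool.

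A fixed basis set is a pool. As a second example, suppose that each basis element is one of $I$ vectors computed from a list of at most $J$ training points, as in local Fisher discriminant analysis. Then $B$ lies in a pool of size $I(2n+1)^J$, however the lists are selected.

\section{Theoretical Analysis}\label{sec:theory}

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d.\ from $P$, with $n\ge3$. A triplet with labels $(y,y',y'')$ is \emph{admissible} if $y=y'\ne y''$. Let $p>0$ be the probability that three independent draws form an admissible triplet, and let $C$ contain all admissible triplets of $S$ with distinct indices. Define\footnote{\citet{Shi} count non-admissible triplets as zeros in $\risk$ but omit them from $\emp$, so that their two quantities equal $p$ and $1$ at $w=0$. Conditioning removes this mismatch. We set $\emp=0$ if $C$ is empty. Their theorem also leaves the norm on instances unspecified; ours is Euclidean.}
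\[
\emp(w)=\frac1{|C|}\sum_{\zeta\in C}L(w,\zeta),\qquad
\risk(w)=\E\,[L(w,\zeta)\mid\zeta\text{ admissible}].
\]
We say that $w$ has \emph{loss at most $U$} if $L(w,\zeta)\le U$ for every admissible $\zeta$ drawn from the support of $P$. Throughout, $K\ge3$, $\Lambda\ge1$, $U\ge2$ and $0<\delta<1$. The quantity that governs generalization is
\begin{equation}\label{eq:m}
m(\Lambda,K,s,U)=\min\Big\{\Lambda\sqrt{\ln K\,\ln(e+V)},\ \ Us\ln(KU),\ \ \Lambda^2\Big\},
\qquad V=\min\Big\{U,\frac{\Lambda}{\sqrt{\ln K}}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\Lambda=R^2/\beta$ and fix $U$. With probability at least $1-\delta$, every optimal solution $w^*$ of \eqref{eq:global} with loss at most $U$ satisfies
\[
|\risk(w^*)-\emp(w^*)|\lesssim\sqrt{\frac{\kappa}{pn}}+\frac{\kappa}{pn},
\qquad \kappa=m(\Lambda,K,K^*,U)+U\ln\frac2\delta,
\]
where $K^*$ is the number of nonzero entries of $w^*$. The condition on the loss always holds for $U=5\Lambda$.
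\end{theorem}

The bound contains neither a covering number nor the dimension. The last two terms of \eqref{eq:m} are of classical type, and the improvement over existing methods comes from the first. The next theorem shows that the three terms together give the exact order.

\begin{theorem}\label{thm:lower}
There is a universal constant $c$ with the following property. Let $\Lambda=R^2/\beta\ge c$ and $U\ge2$, and let $s\ge1$ and $K\ge\max\{c,s^2,U^2\}$ be integers. Write $m=m(\Lambda,K,s,U)$. There are a dimension $D$, a fixed set of $K$ unit vectors, and a two-class distribution with $\|x\|\le R$ and $p=3/16$, such that for each $n\ge cm$ the following holds with probability at least $1/2$. Some optimal solution of \eqref{eq:global} has at most $s$ nonzero entries, and every optimal solution $w^*$ has loss at most $U$ and satisfies
\[
\risk(w^*)-\emp(w^*)\gtrsim\sqrt{m/n}.
\]
\end{theorem}

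Only $U\le5\Lambda$ is of interest, and then $U\lesssim m$. The two theorems therefore match for constant $\delta$ and $p$.

They also make precise how much sparsity helps. Take $U=5\Lambda$, which is no restriction, and $25\Lambda^2\le K\le e^\Lambda$. Then $m\asymp\Lambda\sqrt{\ln K\ln\Lambda}$ for every $s$, which is the last row of Table~\ref{tab}. So the worst case is already attained by a solution with a \emph{single} basis element. For $s=1$ and $U=2$ we get $m\asymp\min\{\ln K,\Lambda^2\}$. Thus a larger basis set has a cost even when $K^*$ stays small, although $K$ does not appear in \eqref{eq:old}.

Our last result is uniform over the parameters and improves when the empirical loss is small.

\begin{theorem}\label{thm:fast}
Fix $\Lambda\ge1$ and consider one of the following classes, with the indicated value of $h$:
\begin{enumerate}
\item[(a)] all $w\ge0$ with $R^2\|w\|_1\le\Lambda$, with $h=\ln K$;
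\item[(b)] the same weights over all possible basis sets, with $h=D$;
\item[(c)] all local metrics with $R^2R_\psi^2\|\tilde A\|^2\le\Lambda$, for a fixed embedding satisfying $\|\psi(x)\|\le R_\psi$, with $h=D'+\ln K$.
\end{enumerate}
With probability at least $1-\delta$, every member of the class satisfies
\[
|\risk-\emp|\lesssim\sqrt{\frac{\kappa\,\emp}{pn}}+\frac\kappa{pn},
\qquad\kappa=\Lambda\Big(\sqrt{h\ln n}+\ln\frac2\delta\Big).
\]
\end{theorem}

When $\emp=0$ the rate is $\sqrt{\ln n}/n$, although the hinge loss is not smooth. Part (a) applies to each task of mt-SCML, because comparison with $W=0$ gives $\|w_t\|_1\le\|W\|_{2,1}\le T/\beta$ at the optimum. Part (b) allows $B$ to depend on the data in any way. Part (c) needs no optimality, so nonconvexity is not an obstacle. For instance, every $\tilde A$ whose objective is at most that of $0$ has $\|\tilde A\|\le\|\tilde A\|_{2,1}\le1/\beta$.

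\section{Related Work}\label{sec:related}

\paragraph{Metric learning bounds}
The bound \eqref{eq:old} relies on the robustness framework of \citet{Bellet}. \citet{Cao} use Rademacher averages over independent pairs, and the term $\Lambda^2$ in \eqref{eq:m} is the triplet analogue of their Frobenius bound. \citet{Liu} treat sparse combinations from a particular basis set. \citet{Jain} and \citet{Tatli} treat nuclear norm balls and independent triplets, the former with minimax lower bounds. The leading terms of these bounds are proportional to the norm of the metric, so their sample sizes are quadratic in it. \citet{Hieu} study tuples formed from a labeled sample with many classes; we do not try to optimize the dependence on $p$.

\paragraph{Sample sizes linear in the norm}
The closest result is that of \citet{Alishahi}. For independent feature vectors of bounded Euclidean norm and the penalty $\|w\|_1/k$, they approximate the regularized hinge loss uniformly from $k\epsilon^{-2}\ln^3(k/\epsilon)$ samples, up to a doubly logarithmic factor. They also show that this task needs $\Omega(k\epsilon^{-2}\ln k)$ samples. In SCML the feature vector is $(b_i\T X_\zeta b_i)_{i\le K}$. Its norm is $O(R^2)$ for an orthonormal basis, where their bound is free of $K$, but it can be of order $R^2\sqrt K$ in general. Theorem~\ref{thm:upper} gives $O(\Lambda\epsilon^{-2}\ln\Lambda)$ for every basis set of size polynomial in $\Lambda$, and Theorem~\ref{thm:lower} concerns the minimizer rather than uniform approximation. For bounded losses, sample sizes proportional to the nuclear norm times $\sqrt D$, as in Theorem~\ref{thm:fast}(b), are known in matrix completion \citep{Shamir,Ledent}. Bounds with the shape of Theorem~\ref{thm:fast} are known for smooth losses \citep{Srebro} and for classes of finite pseudo-dimension \citep{Li}. The middle term of \eqref{eq:m} is of the latter kind.

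\paragraph{Proof techniques}
Multiplying entropy estimates along a factorization is a classical device, used in learning theory by \citet{Williamson}. The use of dual Sudakov estimates in $\ell_q$ norms goes back to \citet{BLM}. Our downward rounding is a variant of the level-set arguments of \citet{Bourgain} and \citet{Haviv}. We combine these ideas with the majorizing measure theorem, which avoids losing a logarithm in the sum over scales. The passage to expected losses uses the block averages of \citet{Hoeffding}, offset symmetrization \citep{Liang}, and symmetrization for sample-dependent classes \citep{Cannon}.

\section{Conclusion}\label{sec:conc}

We found the order of the worst-case generalization gap of SCML-Global for large basis sets, and extended the upper bound to small losses and to the multi-task and local formulations. We do not claim sharpness in $p$ or $\delta$, for $K<\max\{K^*,U\}^2$, or in Theorem~\ref{thm:fast}. The bound for SCML-Local assumes that the embedding is chosen independently of the training sample.

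\begin{appendices}

\section{Detailed Analysis}

This appendix proves Theorems~\ref{thm:upper} and~\ref{thm:fast}. We introduce a property of loss classes, show that it implies generalization, and then verify it for SCML. Sample-dependent choices are assumed measurable.

\subsection{Preliminaries}

Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space $H$. The Gaussian width of a bounded set $\cW\subset H$ is $\omega(\cW)=\E\sup_{M\in\cW}\ip GM$. We use three published results.

\begin{enumerate}
\item[(F1)] \emph{Majorizing measures} \citep[Chapter~2]{Talagrand}. There are partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\cW$, each refining the previous one, with $|\mathcal A_k|\le2^{2^k}$ and $\sum_k2^{k/2}\diam A_k(M)\lesssim\omega(\cW)$ for all $M\in\cW$. Here $A_k(M)$ is the cell of $\mathcal A_k$ that contains $M$.
\item[(F2)] \emph{Dual Sudakov inequality}, due to Pajor and Tomczak-Jaegermann \citep[Section~3.3]{LT}. For a seminorm $\|\cdot\|_*$ on $H$, the Euclidean unit ball has an $\epsilon$-cover in $\|\cdot\|_*$ of log-cardinality $\lesssim(\E\|G\|_*)^2/\epsilon^2$.
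\item[(F3)] \emph{Haussler's bound} \citep{Haussler}. A class of $[0,1]$-valued functions of pseudo-dimension at most $s$ has an $\epsilon$-cover of size at most $e(s+1)(2e/\epsilon)^s$ in $L_1$ of any probability measure, for $0<\epsilon\le1$. This applies to a fixed nondecreasing $[0,1]$-valued function composed with an $s$-dimensional space of functions \citep[Chapter~11]{Anthony}.
\end{enumerate}

\subsection{Chainable Classes}

\begin{definition}
Let $m\ge0$ and $0<\tau\le U$. A nonempty set $F\subseteq[0,U]^N$ is \emph{$(m,\tau)$-chainable} if there are sets $F_k\subset\mathbb R^N$ with $|F_k|\le2^{2^{k+1}}$ such that
\[
\sum_{k\ge0}2^{k/2}\dist(f,F_k)\le\sqrt{m\,(\|f\|_1+\tau N)}\qquad\text{for all }f\in F,
\]
where $\dist$ is the Euclidean distance.
\end{definition}

\begin{lemma}\label{lem:offset}
Let $F$ be $(m,\tau)$-chainable, let $\eta>0$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Put $Z=\sup_{f\in F}\sum_i(\sigma_i-\eta)(f_i+\tau)$. Then $\E\exp(\eta Z/(c_1U))\le4e^{m/U}$ for a universal constant $c_1$.
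\end{lemma}

\begin{proof}
A tilde denotes translation by $(\tau,\dots,\tau)$. Thus $\|\tilde f\|_1=\|f\|_1+\tau N$ and $\|\tilde f\|^2\le2U\|\tilde f\|_1$.

Fix $x\ge0$ and let $l\ge0$ be the least integer with $2^l\ge1+x$. Put $E_l=\tilde F_l$, and $E_k=\tilde F_k-\tilde F_{k-1}$ for $k>l$, so that $|E_k|\le e^{3\cdot2^k}$. By Hoeffding's inequality and a union bound,
\[
\ip\sigma v\le4\cdot2^{k/2}\|v\|\qquad\text{for all }k\ge l,\ v\in E_k,
\]
except with probability at most $\sum_{k\ge l}e^{-5\cdot2^k}\le e^{-x}$.

Let $f\in F$ and $d_k=\dist(f,F_k)$, which tends to $0$. On the above event, telescoping along the points of $\tilde F_k$ nearest to $\tilde f$ gives
\[
\ip\sigma{\tilde f}\le4\cdot2^{l/2}(\|\tilde f\|+d_l)+4\sum_{k>l}2^{k/2}(d_k+d_{k-1})\lesssim\sqrt{(m+U+Ux)\|\tilde f\|_1}.
\]
Subtract $\eta\|\tilde f\|_1$ and maximize over the value of $\|\tilde f\|_1$. This shows that $Z\le c(m+U+Ux)/\eta$ with probability at least $1-e^{-x}$, for a universal $c$. Hence $\eta Z/(cU)-m/U-1$ is stochastically dominated by a standard exponential variable. Therefore $\E\exp(\eta Z/(2cU))\le2e^{(m/U+1)/2}\le4e^{m/U}$.
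\end{proof}

We extend the notation $\risk$ and $\emp$ to arbitrary functions of an admissible triplet.

\begin{lemma}\label{lem:transfer}
For each sample $S$, let $\cF(S)$ be a class of functions from admissible triplets to $[0,U]$, which ignores the order of $S$ and can only grow when points are added. Suppose that for every sample of size $2n$, the restriction of its class to any finite list of admissible triplets is $(m,\tau)$-chainable. Fix $0<\eta\le1/2$. With probability at least $1-\delta$, all $f\in\cF(S)$ satisfy
\[
|\risk(f)-\emp(f)|\lesssim\eta\,(\emp(f)+\tau)+\frac{m+U\ln(2/\delta)}{\eta pn}.
\]
\end{lemma}

\begin{proof}
Let $\tilde f$ equal $f+\tau$ on admissible triplets and $0$ on the others. Let $Q\tilde f$ be its expectation, and $\hat Q\tilde f$ its average over all ordered triplets of $S$ with distinct indices. Put
\[
Y=\sup_{f\in\cF(S)}\big[(1-\eta)Q\tilde f-(1+\eta)\hat Q\tilde f\big].
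\]
Let $N=\lfloor n/3\rfloor$. Permute $S$ at random and cut it into consecutive triplets $\zeta_1,\dots,\zeta_N$. Form $\zeta_1',\dots,\zeta_N'$ in the same way from an independent sample $S'$. Given $S$, the averages of $\tilde f$ over these two lists have means $\hat Q\tilde f$ and $Q\tilde f$. By Jensen's inequality and the inclusion $\cF(S)\subseteq\cF(S\cup S')$, for $\lambda>0$,
\[
\E e^{\lambda NY}\le\E\exp\Big(\lambda\sup_{f\in\cF(S\cup S')}\sum_{j=1}^N\Big[\tilde f(\zeta_j')-\tilde f(\zeta_j)-\eta\big(\tilde f(\zeta_j')+\tilde f(\zeta_j)\big)\Big]\Big).
\]
Exchanging $\zeta_j$ with $\zeta_j'$ preserves both the joint law and the class $\cF(S\cup S')$. We may therefore multiply each difference $\tilde f(\zeta_j')-\tilde f(\zeta_j)$ by an independent sign $\sigma_j$. The supremum is then at most
\[
\sup_f\sum_j(\sigma_j-\eta)\tilde f(\zeta_j')+\sup_f\sum_j(-\sigma_j-\eta)\tilde f(\zeta_j).
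\]
Condition on everything except the signs. Lemma~\ref{lem:offset} applies to each supremum once the non-admissible triplets, which contribute zero, are dropped. With $\lambda=\eta/(2c_1U)$, the Cauchy--Schwarz inequality yields $\E e^{\lambda NY}\le4e^{m/U}$. The same argument applies with $Q$ and $\hat Q$ interchanged. By Markov's inequality, with probability at least $1-\delta/2$, all $f\in\cF(S)$ satisfy
\begin{equation}\label{eq:Q}
|Q\tilde f-\hat Q\tilde f|\le\eta(Q\tilde f+\hat Q\tilde f)+\epsilon_1,\qquad\epsilon_1\lesssim\frac{m+U\ln(2/\delta)}{\eta n}.
\end{equation}

Let $\hat p$ be the fraction of triplets of $S$ that are admissible. Apply \eqref{eq:Q} to the class $\{0\}$, with $m=0$ and $\tau=U$. As $\eta\le1/2$, with probability at least $1-\delta/2$ we get
\[
|p-\hat p|\lesssim\eta p+\frac{\ln(2/\delta)}{\eta n}.
\]
Put $a=\risk(f)+\tau$ and $\hat a=\emp(f)+\tau\le2U$. Then $Q\tilde f=pa$ and $\hat Q\tilde f=\hat p\hat a$, so \eqref{eq:Q} gives
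\[
p|a-\hat a|\le|pa-\hat p\hat a|+|p-\hat p|\hat a\le\eta p|a-\hat a|+2\eta p\hat a+\epsilon_1+2|p-\hat p|\hat a.
\]
Move the first term to the left, insert the bound on $|p-\hat p|$ and divide by $p$.
\end{proof}

\subsection{Chainability of Linear Classes}

In this subsection $X_1,\dots,X_N\in H$ have norm at most $1$, and $\cW\subset H$ lies in the centered ball of radius $\rho>0$. The function $\phi:\mathbb R\to[0,U]$ is nondecreasing and $1$-Lipschitz. For $M\in H$ let $f(M)=(\phi(\ip M{X_i}))_{i\le N}$, and let $F=f(\cW)$. The following lemma is the main step of the upper bound.

\begin{lemma}\label{lem:main}
Suppose that $\omega(\cW)\le\rho\sqrt h$ with $h\ge1$, and put $V=\min\{U,\rho/\sqrt h\}$. For every $0<\tau\le U$, the set $F$ is $(m,\tau)$-chainable with
\[
m\lesssim\rho\sqrt{h\ln(e+V/\tau)}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Take the partitions of (F1). For $A\in\mathcal A_k$ put $\Delta_k(A)=\diam A+2^{-k}\rho$, which lies in $(0,3\rho]$. Define
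\[
q=2\ln(e+V/\tau),\qquad k_0=\lceil\log_2h\rceil,\qquad q_k=q+2[k_0-k]_+,
\]
and the seminorms $\|M\|_{(k)}=\big(\frac1N\sum_i|\ip M{X_i}|^{q_k}\big)^{1/q_k}$. Each $\ip G{X_i}$ is Gaussian with variance at most $1$, so $\E\|G\|_{(k)}\le\sqrt{q_k}$. Put
\[
u_k(A)=c_2\,2^{-k/2}\sqrt{q_k}\,\Delta_k(A).
\]
The cell $A$ lies in a Euclidean ball of radius $\Delta_k(A)$. By (F2), if the universal constant $c_2$ is large enough, $A$ has a $(u_k(A)/e)$-cover in $\|\cdot\|_{(k)}$ with at most $2^{2^k}$ centers. Let $F_k$ consist of the vectors $[f(M')-u_k(A)]_+$, computed coordinatewise, where $A\in\mathcal A_k$ and $M'$ is one of its centers. Then $|F_k|\le2^{2^{k+1}}$.

\emph{Error at one scale.} Fix $M\in\cW$ and write $f=f(M)$. Write $\Delta_k$ and $u_k$ for the values at the cell $A_k(M)$. Choose a center $M'$ of this cell with $\|M-M'\|_{(k)}\le u_k/e$. Put $g=[f(M')-u_k]_+$ and $y_i=|\ip{M-M'}{X_i}|$, so that $\sum_i(y_i/u_k)^{q_k}\le Ne^{-q_k}$.

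If $y_i\le u_k$, then $[f_i-2u_k]_+\le g_i\le f_i$, and so $|f_i-g_i|\le2\min\{f_i,u_k\}$. If $y_i>u_k$, then, since $q_k\ge2$,
\[
|f_i-g_i|^2\le\min\{U,2y_i\}^2\le4\min\{U,u_k\}^2(y_i/u_k)^{q_k}.
\]
Hence $d_k=\dist(f,F_k)$ satisfies
\begin{equation}\label{eq:scale}
d_k^2\le4\sum_i\min\{f_i,u_k\}^2+4Ne^{-q_k}\min\{U,u_k\}^2.
\end{equation}

\emph{Sum over scales.} Both $\Delta_k$ and $q_k$ are nonincreasing, so $u_{k+1}\le u_k/\sqrt2$. For any $a\ge0$, summing two geometric series gives
\begin{equation}\label{eq:geo}
\sum_k\frac{\min\{a,u_k\}^2}{u_k}=\sum_{k:\,u_k\le a}u_k+\sum_{k:\,u_k>a}\frac{a^2}{u_k}\le7a.
\end{equation}
Let $\Sigma=\sum_ke^{-q_k}\min\{U,u_k\}^2/u_k$. By \eqref{eq:geo}, $\Sigma\le7Ue^{-q}$. Using $\sqrt{q_k}\le e^{q_k/2}$ and $\sqrt2<e$, we also have
\[
\Sigma\le\sum_ke^{-q_k}u_k\le3c_2\rho\,e^{-q/2}\sum_k2^{-k/2}e^{-[k_0-k]_+}\lesssim\frac{\rho}{\sqrt h}\,e^{-q/2}.
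\]
Thus $\Sigma\lesssim Ve^{-q/2}\le\tau$. Together with \eqref{eq:scale} and \eqref{eq:geo}, this gives
\[
\sum_k\frac{d_k^2}{u_k}\lesssim\|f\|_1+\tau N.
\]
By (F1), $\sum_k2^{k/2}\Delta_k\lesssim\rho\sqrt h$. Consequently
\[
\sum_k2^ku_k\le c_2\sqrt q\sum_k2^{k/2}\Delta_k+3c_2\rho\sum_{k\le k_0}2^{k/2}\sqrt{2(k_0-k)}\lesssim\rho\sqrt{hq}.
\]
The lemma follows from $\sum_k2^{k/2}d_k\le(\sum_k2^ku_k)^{1/2}(\sum_kd_k^2/u_k)^{1/2}$.
\end{proof}

The two classical terms of \eqref{eq:m} fit in the same framework.

\begin{lemma}\label{lem:classical}
(a) $F$ is $(m,1)$-chainable with $m\lesssim\rho^2$. (b) If $\cW$ lies in a union of $K^s$ subspaces of dimension at most $s$, then $F$ is $(m,1)$-chainable with $m\lesssim Us\ln(KU)$.
\end{lemma}

\begin{proof}
(a) The set $\{(\ip M{X_i})_i:M\in\cW\}\subset\mathbb R^N$ has Gaussian width at most $\rho\sqrt N$. Apply (F1) to it, pick one point in each cell, and apply the contraction $\phi$ coordinatewise. The resulting sets satisfy $\sum_k2^{k/2}\dist(f,F_k)\lesssim\rho\sqrt N$.

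(b) If $s=0$, then $F$ is a single point and $m=0$ works. Let $s\ge1$ and $j\ge0$. Apply (F3) to $\phi/U$ on each subspace with $\epsilon=4^{-j}/U$, and use $\|v\|^2\le U\|v\|_1$ for $v\in[-U,U]^N$. This gives a Euclidean $2^{-j}\sqrt{UN}$-cover of $F$ of log-cardinality at most $(1+j)2^l\le2^{l+j}$, where the integer $l\ge0$ satisfies $2^l\asymp s\ln(KU)$ and does not depend on $j$. Use this cover as $F_{l+j}$, and put $F_k=\{0\}$ for $k<l$. Then
\[
\sum_k2^{k/2}\dist(f,F_k)\lesssim2^{l/2}\big(\|f\|+\sqrt{UN}\big)\lesssim\sqrt{2^lU(\|f\|_1+N)}.\qedhere
\]
\end{proof}

\subsection{Generalization Bounds for SCML}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Comparison with $w=0$ gives $\emp(w^*)+\beta\|w^*\|_1\le1$. In particular, the loss of $w^*$ is at most $1+4R^2\|w^*\|_1\le5\Lambda$.

Take $H=\mathbb R^{D\times D}$ and $\phi(x)=\min\{U,[1+x]_+\}$. Represent $\zeta$ by $X_\zeta/(6R^2)$, which has norm at most $4\sqrt2/6<1$. Let $\rho=6\Lambda$ and
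\[
\cW(S)=\rho\,\mathrm{conv}\big(\{0\}\cup\{bb\T:b\in\mathcal B(S)\}\big).
\]
Let $\cF(S)$ consist of the functions $\zeta\mapsto\phi(\ip M{X_\zeta}/(6R^2))$ with $M\in\cW(S)$. It contains $L(w^*,\cdot)$, on the support of $P$, whenever $w^*$ has loss at most $U$.

For samples of size $2n$, the Gaussian maximal inequality gives $\omega(\cW)\le\rho\sqrt{2\ln(K+1)}$. Take $\tau=1$. Lemmas~\ref{lem:main} and~\ref{lem:classical}(a) show that the hypothesis of Lemma~\ref{lem:transfer} holds with $m$ of the order of the first term of \eqref{eq:m}, and also of the third. Lemma~\ref{lem:classical}(b) gives the second term for the subclass that uses at most $s$ elements of the pool.

Apply Lemma~\ref{lem:transfer} with failure probability $\delta'=\delta/3$ in each of the first two cases, and with $\delta'=2^{-s}\delta/6$ for each $s\ge0$ in the last. The extra term $Us\ln2$ is absorbed by $Us\ln(KU)$. In each application choose
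\[
\eta=\min\Big\{\frac12,\sqrt{\frac{m+U\ln(2/\delta')}{pn}}\Big\}.
\]
All the conclusions hold together with probability at least $1-\delta$. Since $\emp(w^*)+\tau\le2$, the best of them, with $s=K^*$, is the stated bound.\qed

\subsubsection{Proof of Theorem~\ref{thm:fast}}

In all three cases the loss is at most $U=5\Lambda$. We first represent each class as above, with $\rho=6\Lambda$ and $\omega(\cW)\lesssim\rho\sqrt h$. For (a) this has just been done. For (b), let $b$ range over the whole unit ball. The width is then at most $\rho\,\E\|G\|_{\mathrm{op}}\le2\rho\sqrt D$.

For (c), the difference of the two distances from $x$ is
\[
\sum_i(a_i\T\psi(x))^2\,b_i\T X_\zeta b_i=\Big\langle\sum_ia_ia_i\T\otimes b_ib_i\T,\ \psi(x)\psi(x)\T\otimes X_\zeta\Big\rangle.
\]
Divide the second argument by $6R^2R_\psi^2$, which makes its norm at most $1$, and multiply the first by the same number. The first argument then lies in
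\[
\cW(S)=\rho\,\mathrm{conv}\big(\{0\}\cup\{aa\T\otimes bb\T:\|a\|=1,\ b\in\mathcal B(S)\}\big).
\]
For fixed $b$, the map $a\mapsto\ip G{aa\T\otimes bb\T}$ is a quadratic form. Its largest absolute value on the sphere is at most twice its largest absolute value on a $1/4$-net, and there is such a net with at most $9^{D'+1}$ points. Hence $\omega(\cW)\le2\rho\sqrt{2\ln(2K\cdot9^{D'+1})}\lesssim\rho\sqrt h$.

Now take $\tau=U/n$. Lemma~\ref{lem:main} gives $m\lesssim\Lambda\sqrt{h\ln n}$. Apply Lemma~\ref{lem:transfer} with $\eta=2^{-j}$ for each $1\le j\le\lceil\log_2n\rceil$. The union bound costs $U\ln\lceil\log_2n\rceil\lesssim\kappa$. So with probability at least $1-\delta$,
\[
|\risk-\emp|\lesssim\eta(\emp+\tau)+\frac\kappa{\eta pn}
\]
for every member of the class and each of these $\eta$. The value $\min\{1/2,\sqrt{\kappa/(pn(\emp+\tau))}\}$ is at least $1/\sqrt{10n}$, so one of these $\eta$ is within a constant factor of it. This choice proves the theorem, because $\tau\le5\kappa/n$.\qed

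\section{Proof of the Lower Bound}

We build a problem with two kinds of informative points. The first kind forces the solution to place a prescribed weight on each of $t$ groups of basis elements. The second kind charges for this weight. The expected charge is the same for all elements of a group, so the minimizer selects those that happen to be charged least in the sample.

\begin{lemma}\label{lem:lower}
There is a universal constant $c_0$ with the following property. Let $t,r\ge1$ and $\nu\ge2$ be integers with
\begin{equation}\label{eq:cond}
t\nu\sqrt r\le10^{-4}\Lambda,\qquad t\nu^r\le K,\qquad t\le\nu^{2r},\qquad r\ln\nu\ge c_0,
\end{equation}
and put $m_0=t\nu r\ln\nu$. There are $K$ unit vectors and a two-class distribution with $\|x\|\le R$ and $p=3/16$, such that for each $n\ge c_0m_0$ the following holds with probability at least $1/2$. Some optimal solution has $t$ nonzero entries, and every optimal solution has loss at most $\nu$ and satisfies $\risk(w^*)-\emp(w^*)\gtrsim\sqrt{m_0/n}$.
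\end{lemma}

\begin{proof}
By rescaling we may take $R=1$ and $\beta=1/\Lambda$. No implied constant below depends on $c_0$, which we take sufficiently large.

\paragraph{Construction}
Let $e_0$, $e_g$ and $e_{gji}$ be orthonormal vectors, for $g\in[t]$, $j\in[r]$ and $i\in[\nu]$. Group $g$ of the basis set consists of the unit vectors
\[
b=\frac1{\sqrt3}\Big(e_0+e_g+\frac1{\sqrt r}\sum_{j=1}^re_{gji_j}\Big),\qquad(i_1,\dots,i_r)\in[\nu]^r.
\]
Add $K-t\nu^r$ unit vectors in new orthogonal directions. These affect no distance and have zero weight at any optimum, so we ignore them.

Put $\theta=1000t/\Lambda$ and $\xi=\theta\nu/5$. By \eqref{eq:cond}, $\theta\le1/20$, $\xi\sqrt r\le1/50$ and $\Lambda\ge2\cdot10^4$. The distribution is as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline Instance & Label & Probability & Count in $S$\\
\hline\hline $x_-=e_0$ & 2 & $1/4$ & $n_-$\\
\hline $x_o=0$ & 1 & $1/4$ & $n_o$\\
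\hline $x_g=(e_0-\theta e_g)/2$ & 1 & $1/(4t)$ & $n_g$\\
\hline $x_{gji}=(e_0+\xi\sqrt r\,e_{gji})/2$ & 1 & $1/(4tr\nu)$ & $n_{gji}$\\
\hline
\end{tabular}
\end{center}
All instances have norm at most $1$, and $p=3/16$. We call the $x_g$ and $x_{gji}$ \emph{middle points}. Let
\[
n_*=\sum_{g,j,i}n_{gji},\qquad\mu=\frac n{4tr\nu},\qquad\ell_g=\sum_j\min_in_{gji},\qquad\Delta=tr\mu-\sum_g\ell_g .
\]
Note that $\mu\ge(c_0/4)\ln\nu$.

\paragraph{Losses}
Put $v=w/3$ and $\pi_b(x)=\sqrt3\,b\T x$, so that $d_w(x,x')=\sum_bv_b(\pi_b(x)-\pi_b(x'))^2$. For every $b$ we have $\pi_b(x_o)=0$ and $\pi_b(x_-)=1$, while $\pi_b\in[0.4,0.6]$ on middle points.

Call the triplets $(x,x_o,x_-)$ with $x$ a middle point \emph{critical}. Any other admissible triplet starts with $x_-$, with $x_o$, or with two middle points. In these three cases $(\pi_b(x)-\pi_b(x'))^2-(\pi_b(x)-\pi_b(x''))^2$ is at most $-0.16$, $-0.64$ and $-0.12$ respectively. So non-critical triplets have zero loss whenever $\|v\|_1\ge10$.

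On a critical triplet the same difference equals $2\pi_b(x)-1$. Let $v_g$ be the total of $v$ on group $g$, and $v_{gji}$ its total on the elements of that group with $i_j=i$. The critical losses are
\[
[1-\theta v_g]_+\quad\text{for }x=x_g,\qquad\qquad1+\xi v_{gji}\quad\text{for }x=x_{gji}.
\]

\paragraph{A typical sample}
We claim that with probability at least $1/2$:
\begin{enumerate}
\item[(i)] $n_-$, $n_o$ and $n_*$ are within $3\sqrt n$ of $n/4$;
\item[(ii)] $n_g\ge n/(5t)$ and $\sum_{j,i}n_{gji}\le n/(2t)$ for every $g$;
\item[(iii)] $\Delta\gtrsim tr\sqrt{\mu\ln\nu}$.
\end{enumerate}
By Chebyshev's inequality, (i) fails with probability at most $1/16$. By Chernoff's bounds, (ii) fails with probability at most $2te^{-n/(200t)}$. This is below $1/8$, since $n/t\ge c_0r\ln\nu$ and $\ln t\le2r\ln\nu$.

For (iii), fix $(g,j)$ and write $N_i=n_{gji}$. We first show that
\begin{equation}\label{eq:min}
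\mu-\E\min_iN_i\gtrsim\sqrt{\mu\ln\nu}.
\end{equation}
The variable $Y=N_1-N_2$ has $\E Y^2=2\mu$ and $\E Y^4\le2\mu+12\mu^2\le14\mu^2$. By H\"older's inequality, $\E|Y|\gtrsim\sqrt\mu$. The left side of \eqref{eq:min} is at least $\E|Y|/2$, which settles the case $\ln\nu\le100$.

For larger $\nu$ we use the reverse Chernoff bound of \citet{Klein}: a binomial variable with mean $\mu$ and success probability at most $1/2$ is at most $(1-\epsilon)\mu$ with probability at least $e^{-9\epsilon^2\mu}$, provided that $0<\epsilon\le1/2$ and $\epsilon^2\mu\ge3$. It gives $\Pr(N_i\le\mu-\frac13\sqrt{\mu\ln\nu})\ge1/\nu$. Multinomial counts are negatively associated \citep{Joag}, so $\Pr(\min_iN_i>x)\le\prod_i\Pr(N_i>x)$ for all $x$. Hence $\mu-\min_iN_i\ge\frac13\sqrt{\mu\ln\nu}$ with probability at least $1-1/e$. Also $\E[\min_iN_i-\mu]_+\le\E|N_1-\mu|\le\sqrt\mu$. The left side of \eqref{eq:min} is thus at least $\frac15\sqrt{\mu\ln\nu}-\sqrt\mu\ge\frac1{10}\sqrt{\mu\ln\nu}$.

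It follows that $\E\Delta\gtrsim tr\sqrt{\mu\ln\nu}$. To bound the variance, choose for each $(g,j)$ one point $x_{gji}$ of minimal count. Resampling one observation raises $\sum_g\ell_g$ by at most $1$, and it can do so only if the new observation is one of the $tr$ chosen points. This has probability $1/(4\nu)$. The Efron--Stein inequality, in its one-sided form, gives $\mathrm{Var}\,\Delta\le n/(4\nu)=tr\mu$. Therefore $\Pr(\Delta\le\E\Delta/2)\lesssim1/(tr\ln\nu)\le1/c_0$. This proves the claim, and we assume (i)--(iii) from now on.

\paragraph{The optimal solutions}
We have $|C|=(n-n_-)n_-(n-2)$, and each sampled middle point starts $n_on_-$ critical triplets. By (i), the ratio $\alpha=n_on_-/|C|$ satisfies $n\alpha=\frac13+O(n^{-1/2})$. In particular $n\alpha\ge\frac14$. The objective \eqref{eq:global} is at least
\[
\Phi(v)=\alpha\sum_g\Big(n_g[1-\theta v_g]_++\sum_{j,i}n_{gji}(1+\xi v_{gji})\Big)+\frac3\Lambda\sum_gv_g,
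\]
with equality when $\|v\|_1\ge10$.

For a given total $v_g$, the minimum of $\sum_{j,i}n_{gji}v_{gji}$ is $\ell_gv_g$. It is attained by putting all the weight on an element that selects a minimal count for each $j$. After this minimization, $\Phi$ is strictly increasing in $v_g$ on $[1/\theta,\infty)$. By (ii), $\ell_g\le n/(2t\nu)$, so its slope on $[0,1/\theta]$ is
\[
-\alpha(\theta n_g-\xi\ell_g)+\frac3\Lambda\le-\frac{\theta}{40t}+\frac3\Lambda=-\frac{22}\Lambda<0.
\]
Every minimizer of $\Phi$ therefore has $v_g=1/\theta$ and $\sum_{j,i}n_{gji}v_{gji}=\ell_g/\theta$ for all $g$. It has $\|v\|_1=t/\theta\ge20$, so the minimizers of $\Phi$ are exactly the optimal solutions of \eqref{eq:global}. One of them has $t$ nonzero entries. All of them have loss at most $1+\xi/\theta=1+\nu/5\le\nu$.

\paragraph{The gap}
Conditionally on admissibility, the critical triplet starting with $x$ has probability $P(x)/3$. Since $\sum_iv_{gji}=1/\theta$ for each $(g,j)$,
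\[
\risk(w^*)=\frac13\Big(\frac14+\frac{\xi}{4\nu\theta}\Big)=\frac1{10}.
\]
On the sample,
\[
\emp(w^*)=\alpha\Big(n_*+\frac\nu5\sum_g\ell_g\Big)=\alpha\Big(n_*+\frac n{20}-\frac{\nu\Delta}5\Big)\le\frac1{10}+O(n^{-1/2})-\frac{\nu\Delta}{20n}.
\]
By (iii), $\nu\Delta/n\gtrsim\sqrt{m_0/n}$. As $m_0\ge c_0$, this term dominates the $O(n^{-1/2})$ error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to satisfy \eqref{eq:cond} with $t\le s$, $\nu\le U$ and $m_0\asymp m$. Let $\lambda=10^{-4}\Lambda$, and let $m_1$ and $m_2$ be the first two terms of \eqref{eq:m}.

If $\ln K>\lambda^2/4$, take $t=1$, $\nu=2$ and $r=\lfloor\lambda^2/4\rfloor$. Then \eqref{eq:cond} holds for large $c$. Moreover $m_1,m_2\gtrsim\Lambda^2$, so $m_0\asymp\Lambda^2\asymp m$.

Otherwise $a=\lambda/\sqrt{\ln K}\ge2$. Let $\nu$ be the largest integer in $[2,U]$ with $\nu\le a\sqrt{2\ln\nu}$; the integer $2$ qualifies. Put
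\[
r=\Big\lfloor\frac{\ln K}{2\ln\nu}\Big\rfloor,\qquad t=\min\Big\{s,\Big\lfloor\frac{a\sqrt{2\ln\nu}}\nu\Big\rfloor\Big\}\ge1.
\]
Since $\nu\le U\le\sqrt K$, we have $r\ge1$ and $K^{1/4}\le\nu^r\le K^{1/2}$. Also $t\le s\le\sqrt K$ and $t\nu\sqrt r\le a\sqrt{\ln K}=\lambda$. Thus \eqref{eq:cond} holds for large $c$.

Since $1\le2\ln x\le x$ for $x\ge2$, we have $\lfloor\min\{U,a\}\rfloor\le\nu\le\min\{U,a^2\}$. Hence $\ln\nu\asymp\ln(e+V)$ and $m_1\asymp a\sqrt{\ln\nu}\,\ln K$. It follows that
\[
m_0\asymp t\nu\ln K\asymp\min\{s\nu\ln K,\ m_1\}.
\]
If $\nu=\lfloor U\rfloor$, then $s\nu\ln K\asymp m_2$. If not, the maximality of $\nu$ gives $\nu\gtrsim a\sqrt{\ln\nu}$, so $m_2\ge s\nu\ln K\gtrsim m_1$. In both cases $m_0\asymp\min\{m_1,m_2\}$. Finally $m_1\le\Lambda^2$, because $\sqrt{\ln(e+y)}\le y$ for $y=\Lambda/\sqrt{\ln K}\ge2$. Therefore $m_0\asymp m$.
\end{proof}

\end{appendices}
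\end{document}
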